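# The exact size of the ambiguity set in robust VaR optimization with exponentially weighted moments

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the ambiguity set of robust VaR (value at risk) and CVaR (conditional value at risk) optimization must be for a daily re-optimized portfolio to pass the VaR backtest, in the long run, on every bounded path of returns. No probability model is assumed. The set is centered at exponentially weighted estimates with decay factor $\lambda$, and its radius determines a standard deviation multiplier $k$. Consider $n$ assets, convex constraints, and a fixed mean estimate under which all feasible portfolios have the same expected return. The model passes at exceedance level $\epsilon$ if and only if $(1-\lambda)k^2/\lambda\ge\lambda^{-n/\epsilon}-\lambda^{-(n-1)/\epsilon}$. Below this threshold, every deterministic strategy that reports no more risk than the robust model also fails. For long-only portfolios with re-estimated means, the exact condition is $(1-\lambda)k^2\ge\lambda^{-n/\epsilon}-1$. For long memory this requires a $k^2$ about $n$ times larger, and the factor $n$ disappears when the estimated Sharpe ratios of the chosen portfolios stay in a narrow band. In contrast, long-only CVaR minimization over exponentially weighted scenarios fails whatever constant multiplies its risk figure, provided $n\ge2$ and $\lambda\ge\epsilon/(1-\epsilon)$.

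**Keywords** Risk management · Data ambiguity · Backtesting · Portfolio optimization · Chebyshev inequality.

## 1 Introduction

Value-at-risk owes much of its place in regulation to the ease with which it is audited. A figure is reported every day, and the auditor counts the days on which the loss exceeded it (Kupiec, 1995). This backtest is harder to pass when the portfolio is chosen by minimizing the figure, since optimization favors portfolios whose risk has been underestimated.

Robust optimization responds by reporting the worst case over an ambiguity set. Its motivation is the situation described by Knight (1921), in which no probability model is available. Yet its out-of-sample guarantees usually assume that past and future returns are independent draws from one distribution. A crisis removes exactly this assumption.

Lotfi and Zenios (2018) showed that robust VaR and CVaR optimization (RVaR and RCVaR) are the same second order cone program under joint ambiguity in distributions, means, and covariances. They re-optimized it daily through the regime switches of the eurozone crisis. Exceedances were few, although the protection weakened in the crisis itself. They left open how to choose an ellipsoid that guarantees robustness without needless conservatism (their sec. 3.2.3).

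This paper answers that question for sets of constant radius centered at exponentially weighted estimates. We take robustness to mean that the long-run frequency of exceedances is at most $\epsilon$ on *every* bounded path of returns. Suppose the constraints are convex and all feasible portfolios have the same expected return under a fixed mean estimate. Then the smallest safe standard deviation multiplier is

$$k^*=\sqrt{\frac{\lambda}{1-\lambda}\left(\lambda^{-n/\epsilon}-\lambda^{-(n-1)/\epsilon}\right)},\tag{1}$$

where $n$ is the number of assets and $\lambda$ the decay factor. The threshold also binds every deterministic strategy whose reported risk is no larger than that of the robust model.

We obtain a second exact threshold for long-only portfolios with re-estimated means. We also show that, at the usual parameter values, no multiplier makes re-optimized scenario CVaR safe.

### 1.1 Review of out-of-sample guarantees

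Worst-case VaR under moment information is due to El Ghaoui et al. (2003), and Zymler et al. (2013) study its coincidence with worst-case CVaR. The joint ellipsoid comes from Schöttle and Werner (2009). Delage and Ye (2010) and Nguyen et al. (2021) size moment ambiguity sets as confidence regions, using independent samples and conditions on the support or the tails.

Tail conditions are avoided by the Chebyshev inequality with estimated moments of Saw et al. (1984), which applies to a fixed portfolio. Its multivariate version (Stellato et al., 2017) covers all portfolios at once, at the cost of a factor $n$. Both rest on exchangeability of the observations. For dependent data, Barber and Pananjady (2025) bound the coverage loss of split conformal prediction in terms of coefficients that measure the dependence.

Guarantees for arbitrary sequences are known for methods that adjust their output in response to past errors. Gibbs and Candès (2021) control the frequency of miscoverage in this way, allowing infinite prediction sets. Chen et al. (2026) study adversarial control of CVaR. Srinivas (2025) finds the order of the trade-off between coverage and interval length for scalar sequences, relative to the best fixed interval in hindsight. Our question is different. We study the standard robust model without such feedback, the portfolio is part of the decision, and we seek exact constants.

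Our upper bounds combine two classical tools. One is the log-determinant argument of Lai and Wei (1982) and Azoury and Warmuth (2001), used with discounting by Russac et al. (2019). By itself it loses a factor $n$. The other is the update of a residual sum of squares (Brown et al., 1975), which we use as an inequality under convex constraints. To our knowledge, the resulting exact thresholds and the paths that establish them are new.

The statistical fragility of CVaR optimization is documented by Lim et al. (2011). It is also known that following the past optimum works better for curved losses than for piecewise linear ones (Cesa-Bianchi and Lugosi, 2006, ch. 3). Theorems 1 and 2 give a separation of this kind for backtests.

Section 2 defines the backtest and shows that scenario models fail it. Section 3 contains the main theorem (sec. 3.1), the size of the ambiguity set (sec. 3.2), some consequences (sec. 3.3), and the results for re-estimated means (sec. 3.4). Section 4 evaluates the thresholds and section 5 concludes. The theorems are proved in the appendix.

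## 2 Backtesting of scenario models and their instability

Let $\xi_t\in\mathbb R^n$ be the excess returns on day $t=1,2,\ldots$, so that portfolio $x$ loses $-\xi_t^\top x$. A *path* is any sequence $(\xi_t)$. We fix a confidence level $\alpha\in(0,1)$ and a decay factor $\lambda\in(0,1)$, and write

$$\epsilon=1-\alpha,\qquad\theta=\log(1/\lambda).$$

Thus $1/\theta$ is the length of the investor's memory. The feasible portfolios form a set $\mathbb X$, and $\Delta=\{x\ge0\mid\sum_ix_i=1\}$ is the set of long-only portfolios.

**Definition 1 (Backtest)** A *strategy* is a deterministic rule that uses $\xi_1,\ldots,\xi_{t-1}$ to choose a portfolio $x_t\in\mathbb X$ and a risk figure $V_t$. Day $t$ is an *exceedance* if $-\xi_t^\top x_t>V_t$, and $N_T$ is the number of exceedances up to day $T$. The *worst-case frequency* of the strategy is the supremum of $\limsup_TN_T/T$ over all bounded paths. The strategy *passes* if this is at most $\epsilon$.

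Scenario models measure risk by weighting past losses. Set $\xi_t=0$ for $t\le0$, let $\mathbb Q$ be a nonempty set of probability vectors $q=(q_j)_{j\ge1}$, and define

$$F_t(x)=\sup_{q\in\mathbb Q}\sum_{j\ge1}q_j\,[-\xi_{t-j}^\top x]^+,\qquad\varphi(J)=\sup_{q\in\mathbb Q}\sum_{j>J}q_j .\tag{2}$$

This covers downside versions of CVaR and of its robust counterparts with ambiguous scenario probabilities (Zhu and Fukushima, 2009). *Nominal CVaR* with weights $\pi_j=(1-\lambda)\lambda^{j-1}$ is obtained by taking $\mathbb Q=\{q\mid q_j\le\pi_j/\epsilon\}$ and dropping the positive parts.

**Theorem 1** *Let $\mathbb X=\Delta$ and $n\ge2$. Take any multiplier $C>0$, any integer $m\ge2$, and any $p<1-1/m$.*

1. *Assume $J\varphi(J)\to0$ as $J\to\infty$, and $\sup_{q\in\mathbb Q}q_j>0$ for $j\le m$. There is a periodic path on which, for a fraction at least $p$ of the days, every minimizer of $F_t$ over $\Delta$ loses more than $C\min_\Delta F_t$.*
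2. *The same conclusion holds for nominal CVaR if $(1-\lambda)\lambda^{m-1}/(1-\lambda^m)\ge\epsilon$. In particular, if $\lambda\ge\epsilon/(1-\epsilon)$, nominal CVaR minimization does not pass for any $C$.*

Proof. *Given in Appendix A.1.*

**Remark 1** The failure is caused by re-optimization. The CVaR set $\mathbb Q$ contains $(1-\lambda,\lambda q_1,\lambda q_2,\ldots)$ whenever it contains $q$. Hence a fixed portfolio satisfies $F_{t+1}(x)\ge\lambda F_t(x)+(1-\lambda)[-\xi_t^\top x]^+$. Taking logarithms shows that, on a bounded path, $CF_t(x)$ is exceeded with frequency at most $\theta/\log(1+C(1-\lambda)/\lambda)$. This tends to zero as $C$ grows.

## 3 Robust VaR and CVaR on arbitrary return paths

We turn to moment ambiguity, where the worst-case distribution need not be supported on past scenarios.

**Definition 2 (Joint ellipsoidal ambiguity)** Given a center $(\hat\mu,\hat\Gamma)$ with $\hat\Gamma\succ0$, a radius $\delta\ge0$, and a scale parameter $S>1$, returns may have any distribution whose mean $\mu$ and covariance matrix $\Gamma$ satisfy

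$$S(\mu-\hat\mu)^\top\hat\Gamma^{-1}(\mu-\hat\mu)+\frac{S-1}{2}\big\|\hat\Gamma^{-1/2}(\Gamma-\hat\Gamma)\hat\Gamma^{-1/2}\big\|_F^2\le\delta^2,$$

where $\|\cdot\|_F$ is the Frobenius norm.

By Lotfi and Zenios (2018, Theorem 2), the worst-case VaR and CVaR of portfolio $x$ over this set both equal $-\hat\mu^\top x+k(\delta)\sqrt{x^\top\hat\Gamma x}$, where

$$k(\delta)=\max_{\kappa\in[0,1]}\left\{k_0\sqrt{1+\delta\sqrt{\frac{2(1-\kappa)}{S-1}}}+\delta\sqrt{\frac\kappa S}\right\},\qquad k_0=\sqrt{\frac{\alpha}{1-\alpha}}.\tag{3}$$

**Definition 3 (Exponential weighting)** Starting from any $\mu_1$ and any $\Gamma_1\succ0$, the center $(\mu_t,\Gamma_t)$ is updated by

$$\Gamma_{t+1}=\lambda\big(\Gamma_t+\beta\zeta_t\zeta_t^\top\big),\qquad\zeta_t=\xi_t-\mu_t,\tag{4}$$

with $\beta$ and $\mu_t$ as specified below.

Write $\sigma_t(x)=\sqrt{x^\top\Gamma_tx}$. For a multiplier $k>0$, the robust model holds a minimizer $x_t$ of

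$$R_t=\min_{x\in\mathbb X}\ -\mu_t^\top x+k\,\sigma_t(x)\tag{5}$$

and reports $R_t$. An exceedance occurs exactly when the standardized loss

$$z_t=-\zeta_t^\top x_t/\sigma_t(x_t)$$

is greater than $k$. We consider two versions.

**I. Fixed means.** Here $\mu_t=\hat\mu$ and $\beta=(1-\lambda)/\lambda$, so that (4) is the RiskMetrics recursion (J.P. Morgan and Reuters, 1996). The set $\mathbb X$ is closed and convex, it spans $\mathbb R^n$, and its affine hull does not contain the origin. The expected return $\hat\mu^\top x$ is constant on $\mathbb X$.

**II. Re-estimated means.** Here $\mu_{t+1}=\lambda\mu_t+(1-\lambda)\xi_t$ and $\beta=1-\lambda$, so that $\mu_t$ and $\Gamma_t$ are the exponentially weighted mean and covariance. The feasible set is $\mathbb X=\Delta$.

**Remark 2** Model I covers a target return constraint $\hat\mu^\top x=d>0$, and also a budget constraint with equal mean estimates. Further convex constraints, such as a ban on short sales, are allowed in both cases. If $\mathbb X$ spans only a subspace, we restrict to that subspace and read $n$ as its dimension.

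**Remark 3** A rolling window cannot replace (4). Take $n=1$, $\hat\mu=0$, $\Gamma_t=S^{-1}\sum_{j=1}^S\xi_{t-j}^2$, and $c>\max\{k,1\}$. Repeat $S$ losses of size $c^{-L}$ followed by the losses $c^{1-L},\ldots,c^0$. Each of the last $L$ is $c$ times the largest entry of its window. The frequency of exceedances is at least $L/(L+S)$, which is close to one for large $L$. So no constant radius passes.

### 3.1 Explicit formula for the worst-case frequency

We begin with a proposition on a single update. For $G\succ0$ write $\|y\|_G=\sqrt{y^\top Gy}$.

**Proposition 1** *Let $G\succ0$ be $n\times n$, let $\beta>0$, $G^+\succeq\lambda(G+\beta\zeta\zeta^\top)$, and $y\ne0$. Put*

$$g=\log(1+\beta\zeta^\top G^{-1}\zeta),\qquad b=\beta e^{-g}(\zeta^\top y)^2/\|y\|_G^2 .$$

*Then $0\le b<1$, $\det G^+\ge\lambda^ne^g\det G$, and*

$$\frac{w^\top Gy}{\|y\|_G}\le\sqrt{\frac{1-b}{\lambda}}\ \|w\|_{G^+}\quad\text{for all }w.\tag{6}$$

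*If $y$ minimizes $\|\cdot\|_G$ over a convex set, then $\|w\|_{G^+}^2\ge\lambda\|y\|_G^2/(1-b)$ for every $w$ in that set.*

Proof. The Cauchy–Schwarz inequality gives $b\le1-e^{-g}$. The determinant bound follows from $\det(G+\beta\zeta\zeta^\top)=e^g\det G$. By the Sherman–Morrison formula,

$$(Gy)^\top(G^+)^{-1}(Gy)\le\lambda^{-1}\big(\|y\|_G^2-\beta e^{-g}(\zeta^\top y)^2\big)=\lambda^{-1}(1-b)\|y\|_G^2 ,$$

and Cauchy–Schwarz gives (6). Finally, the optimality condition for $y$ is $w^\top Gy\ge\|y\|_G^2$, which we substitute in (6). ∎

A large loss therefore raises the minimum variance substantially, unless it raises the determinant by much more. Forgetting can undo either increase only at a limited rate. The main theorem shows that these two limits determine the worst-case frequency. Define

$$\Psi(p)=\lambda^{-n/p}-\lambda^{-(n-1)/p},\qquad p>0 .$$

This function decreases strictly from $\infty$ to $0$. Let $\bar p(k)$ be the unique solution of $\Psi(p)=\beta k^2$.

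**Theorem 2** *The worst-case frequency of Model I is exactly $\min\{1,\bar p(k)\}$. More precisely:*

1. *Take any path, any horizon $T$, and any $\tau\ge0$ with $\Gamma_{T+1}\preceq\lambda^{-\tau}\Gamma_1$. Every set $E\subseteq\{1,\ldots,T\}$ of $N\ge1$ days satisfies*

$$\Big(\prod_{t\in E}\beta z_t^2\Big)^{1/N}\le\Psi\Big(\frac N{T+\tau}\Big).\tag{7}$$

*In particular, $N_T\le\bar p(k)\,(T+\tau)$.*

2. *Take any strategy with portfolios in $\mathbb X$ whose figures satisfy $\limsup_t(V_t-R_t)\le0$ on every bounded path. For each $p<\min\{1,\bar p(k)\}$ there is a bounded path on which this strategy has $\liminf_TN_T/T\ge p$. On this path the eigenvalues of $\Gamma_t$ stay bounded away from zero.*

Proof. *Given in Appendix A.2.*

**Remark 4** The frequency does not depend on the shape of $\mathbb X$ or on the initial estimate. From $1-e^{-\theta/p}\le\theta/p$ and $pe^{-n\theta/p}\ge p-n\theta$ we get

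$$\bar p(k)\le\frac{\theta}{\beta k^2}+n\theta .\tag{8}$$

In Model I we have $\theta\le\beta$. So estimation, re-optimization, and regime switching together add at most $n\theta$ to the Chebyshev bound $1/k^2$. This is the number of assets divided by the length of memory.

### 3.2 Constructing the ambiguity set

We can now identify the smallest ellipsoid that is safe on all bounded paths.

**Theorem 3** *Let $k^*$ be given by (1), and let*

$$\delta^*=\min_{1\le\omega\le k^*/k_0}\sqrt{S(k^*-k_0\omega)^2+\frac{S-1}2(\omega^2-1)^2}.\tag{9}$$

*Model I with $k=k(\delta)$ passes if and only if $\delta\ge\delta^*$. If $\delta<\delta^*$, then no strategy with portfolios in $\mathbb X$ and $\limsup_t(V_t-R_t)\le0$ on every bounded path passes.*

Proof. *Given in Appendix A.3.*

The radius is computed once, from a scalar problem that involves no data. After that, only the center is updated.

**Remark 5** Let $\lambda=e^{-1/S}$, so that $S$ is the length of memory. If $S\to\infty$ and $n/S\to c$, then $k^{*2}\to e^{c/\epsilon}/\epsilon$. Safety is cheap when $n$ is small compared with $\epsilon S$, the number of tail days in memory. Beyond that point its price grows exponentially.

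### 3.3 Unifying and extending some results on RVaR and RCVaR

1. *The identity of RVaR and RCVaR holds out of sample on a logarithmic scale.* Apply (7) to the $\lceil\epsilon T\rceil$ largest values of $|z_t|$. On every bounded path their geometric mean is asymptotically at most $k^*$, which is also the sharp bound for the quantile. The arithmetic mean admits no uniform bound. For $n=1$ and $\hat\mu=0$, a unit loss every $L$ days and zero returns otherwise give standardized losses of order $\lambda^{-L/2}$ with frequency $1/L$.

2. *Other estimators are covered.* The proof of Theorem 2(1) uses only $\Gamma_{t+1}\succeq\lambda(\Gamma_t+\beta\zeta_t\zeta_t^\top)$. It therefore allows positive semidefinite additions, such as a constant shrinkage term or stress scenarios supplied by analysts.

3. *A robust minimum return constraint is covered.* Let $\mathbb K$ be a closed convex cone, $d>0$, and $0\le\rho<k$. Consider

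$$\min_{x\in\mathbb K}\ -\mu_t^\top x+k\sigma_t(x)\quad\text{s.t.}\quad\mu_t^\top x-\rho\,\sigma_t(x)\ge d .\tag{10}$$

For $k=k(\delta)$ and $\rho=\delta/\sqrt S$ this is the main model of Lotfi and Zenios. On days when it has no solution, the investor holds the riskless asset and has no exceedance. Every solution maximizes the estimated Sharpe ratio over $\mathbb K$ (Appendix A.6). With fixed means it is thus a positive multiple of the Model I portfolio for $\mathbb X=\{x\in\mathbb K\mid\hat\mu^\top x=1\}$, and Theorem 2(1) applies.

We also obtain an inequality of the type of Saw et al. (1984) for an optimized portfolio. It needs neither independence, nor mixing, nor finite variances.

**Corollary 1** *In Model I, let $(\xi_t)_{t\in\mathbb Z}$ be strictly stationary, and let $\Gamma_t=\beta\sum_{j\ge1}\lambda^j\zeta_{t-j}\zeta_{t-j}^\top$ be almost surely finite and positive definite. Then*

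$$\operatorname{Prob}\{-\xi_t^\top x_t>R_t\}\le\min\{1,\bar p(k)\},$$

*and no smaller bound holds for all such processes.*

Proof. *Given in Appendix A.4.*

### 3.4 Extensions to re-estimated means

#### 3.4.1 Unrestricted markets

When estimated means enter the objective, the market can use them to steer the portfolio. Define

$$\tilde p(k)=\frac{n\theta}{\log(1+\beta k^2)} .$$

**Theorem 4** *The worst-case frequency of Model II is exactly $\min\{1,\tilde p(k)\}$. Hence it passes if and only if*

$$(1-\lambda)k^2\ge\lambda^{-n/\epsilon}-1 .\tag{11}$$

*Moreover, for each $p<\min\{1,\tilde p(k)\}$ there is a bounded path on which, for a long-run fraction at least $p$ of the days, every asset loses more than $R_t$.*

Proof. *Given in Appendix A.5.*

The upper bound is the standard log-determinant count, and the new point is that it cannot be improved. On the path of the theorem, even perfect foresight does not help a long-only investor who reports $R_t$. The radius is obtained from (9), with the threshold of (11) in place of $k^*$.

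As $\lambda\to1$ with $n$ fixed, the threshold for $k^2$ tends to $n/\epsilon$ in Model II and to $1/\epsilon$ in Model I. This is a worst-case counterpart of the finding of Chopra and Ziemba (1993) that errors in means do the most damage.

#### 3.4.2 Bounded Sharpe ratios and robust return constraints

The path of Theorem 4 offers assets whose estimated Sharpe ratios are enormous. Excluding such opportunities, in the spirit of Cochrane and Saá-Requejo (2000), removes the factor $n$. A robust return constraint with $\rho>0$ also gives a leading term free of $n$.

**Theorem 5** *Let the moments be updated as in Model II. Take a bounded path and let $f=\limsup_TN_T/T$.*

1. *Suppose the Model II portfolios satisfy $s_-\le\mu_t^\top x_t/\sigma_t(x_t)\le s_+<k$ for all $t$, and put $\chi=(k-s_-)/(k-s_+)$. If $f>0$, then*

$$\beta(1+k^2)\le\frac{\chi\theta}{f}\,e^{n\theta/f},\qquad\text{and hence}\qquad f\le\frac\theta\beta\cdot\frac{\chi}{1+k^2}+n\theta .\tag{12}$$

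2. *Model (10) satisfies $f\le\bar p\big((1+k\rho)/\sqrt{1+\rho^2}\big)$, where $\bar p$ is computed with $\beta=1-\lambda$. No condition on Sharpe ratios is needed.*

Proof. *Given in Appendix A.6.*

As $\lambda\to1$ and the band narrows, the bound on $f$ in (12) tends to Cantelli's value $1/(1+k^2)$, which equals $\epsilon$ at $k=k_0$. We do not claim that the bounds of Theorem 5 are sharp.

## 4 Numerical illustration

Table 1 evaluates the formulas at $\alpha=0.95$ and $\lambda=e^{-1/S}$, for problem sizes like those of Lotfi and Zenios. With known moments the multiplier would be $k_0=4.36$.

| Assets $n$ | Memory $S$ | Model I: $k^*$ | Model I: $\delta^*$ | Model II: exact $k$ | Model II, Sharpe ratios in $[-0.2,0.2]$: sufficient $k$ |
|---|---|---|---|---|---|
| 8 | 150 | 7.36 | 14.2 | 16.9 | 7.8 |
| 8 | 500 | 5.19 | 6.2 | 13.7 | 5.4 |
| 18 | 500 | 6.34 | 16.0 | 23.0 | 6.6 |

Table 1: Multipliers and radii from (1), (9), (11), and the first inequality of (12).

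For eight countries and windows of 150 days, Lotfi and Zenios obtained the radii 10.28 and 21.63 from data. Their estimators differ from ours, so only orders of magnitude can be compared. Still, the radius 14.2 that protects Model I on every bounded path lies between the two.

For the same memory, Theorem 1(2) applies with $m=18$. Any given multiple of nominal CVaR can then be exceeded on 94% of the days.

## 5 Conclusions

For exponentially weighted centers and constant radii, the ambiguity set can be sized exactly without a probability model. The results support the following conclusions:

1. With convex constraints and a fixed expected return, the robust model passes the backtest on all bounded paths if and only if its radius is at least $\delta^*$. No deterministic strategy can safely report the figures of a smaller radius.
2. Under the conditions of Theorem 1, re-optimized scenario models cannot be made safe by a multiplier.
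3. For long-only portfolios and long memory, re-estimated means cost a factor $\sqrt n$ in the multiplier. The factor disappears when estimated Sharpe ratios stay in a narrow band.
4. In Model I the guarantee extends from the quantile of standardized losses to their geometric tail mean, but not to their arithmetic tail mean.

The exact frequency under a Sharpe ratio band remains open. So does the analysis of radii that change with the data, such as those used by Lotfi and Zenios in active management.

## A Appendix: Proofs

### A.1 Proof of Theorem 1

*Part 1.* We may assume $C\ge1$. Let $y\in[0,1]$ be the weight of the first asset, and give all other assets a common return. Every affine function of $y$ is then a possible loss.

Let $L$ be a large multiple of $m-1$. For a small $\gamma>0$ put

$$c=\min_{j\le m}\sup_{q\in\mathbb Q}q_j>0,\qquad v=\frac1{3CL},\qquad J=\lceil\gamma L\rceil .$$

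A period consists of $J$ *anchor days*, followed by $L/(m-1)$ groups of $m-1$ *attack days* and one anchor day. The loss is $v(1+y)$ on an anchor day and $i/L-y$ on the $i$th attack day of the period.

As $L\to\infty$, the fraction of attack days tends to $(\gamma+m/(m-1))^{-1}$, which exceeds $p$ for small $\gamma$. Fix such a $\gamma$. Since $L\varphi(J)\to0$, we can take $L$ so large that this fraction is at least $p$ and $2\varphi(J)<vc$.

Consider the $i$th attack day of a period, and write $F(y)$ for its objective and $\varphi=\varphi(J)$. Let $A$ be the set of ages of past anchor days. It contains some $j\le m$, so $F(y)\ge v(1+y)c$.

On $[(i-1)/L,1]$ the earlier attacks of the current period contribute nothing. Those of previous periods have age above $J$. On this interval the sum in (2) therefore equals

$$v(1+y)\,q(A)+h_q(y),$$

where $0\le h_q\le\varphi$ and $h_q$ is $\varphi$-Lipschitz.

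Let $(i-1)/L\le y<y'\le1$, and choose $q$ within $\eta$ of the supremum at $y$. The lower bound on $F(y)$ gives $v\,q(A)\ge vc-\varphi-\eta$. Hence

$$F(y')\ge F(y)-\eta+(y'-y)(vc-2\varphi-\eta).$$

Letting $\eta\to0$ shows that $F$ is strictly increasing on the interval. So every minimizer has $y\le(i-1)/L$ and loses at least $1/L$. At $y=1$ all past losses are at most $2v$. Thus $C\min F\le2Cv<1/L$, and the day is an exceedance.

*Part 2.* The CVaR set $\mathbb Q$ contains $\pi$ and has $\varphi(J)\le\lambda^J/\epsilon$, so part 1 applies to it. Any $m$ consecutive days include an anchor day or a day $t\le0$. For every portfolio, the nonnegative past losses thus have $\pi$-probability at least

$$\sum_{i\ge1}\pi_{im}=\frac{(1-\lambda)\lambda^{m-1}}{1-\lambda^m}\ge\epsilon .$$

Taking positive parts does not change the upper $\epsilon$-tail, so nominal CVaR equals $F_t$ on this path. For $m=2$ the condition reads $\lambda/(1+\lambda)\ge\epsilon$. It implies $\epsilon<1/2$, so we may take $p>\epsilon$. ∎

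### A.2 Proof of Theorem 2

On a bounded path $\Gamma_t$ is bounded, so one $\tau$ serves for all $T$. Model I is itself among the strategies of part 2. The formula for the worst-case frequency therefore follows from the two parts.

*Part 1.* Since $\hat\mu^\top x$ is constant on $\mathbb X$, the portfolio $x_t$ minimizes $\sigma_t$. Put $v_t=\sigma_t^2(x_t)>0$. Apply Proposition 1 with $G=\Gamma_t$, $\zeta=\zeta_t$ and $y=x_t$ to obtain $g_t$ and $b_t$, and let $a_t=-\log(1-b_t)$. Then $g_t,a_t\ge0$ and

$$\beta z_t^2=e^{g_t}(1-e^{-a_t}),\qquad\det\Gamma_{t+1}\ge e^{g_t-n\theta}\det\Gamma_t,\qquad v_{t+1}\ge e^{a_t-\theta}v_t .$$

The hypothesis on $\tau$ gives $\det\Gamma_{T+1}\le e^{n\theta\tau}\det\Gamma_1$ and $v_{T+1}\le e^{\theta\tau}v_1$. Hence

$$\sum_{t\le T}g_t\le n\theta(T+\tau),\qquad\sum_{t\le T}a_t\le\theta(T+\tau).\tag{13}$$

Put $p=N/(T+\tau)$. The inequality of arithmetic and geometric means, and concavity of $1-e^{-a}$, give

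$$\Big(\prod_{t\in E}e^{g_t}(1-e^{-a_t})\Big)^{1/N}\le e^{n\theta/p}\,\frac1N\sum_{t\in E}(1-e^{-a_t})\le e^{n\theta/p}(1-e^{-\theta/p})=\Psi(p).\tag{14}$$

This is (7). If $E$ is the set of exceedances, the left side is greater than $\beta k^2$, so $p\le\bar p(k)$.

*Part 2.* We assume $n\ge2$. For $n=1$ the same proof works with all terms involving $y$ and $H$ omitted.

*Coordinates.* The affine hull of $\mathbb X$ is a hyperplane that misses the origin. Parametrize it as $x^\circ+Zy$, $y\in\mathbb R^{n-1}$, so that $x^\circ+Zy\in\mathbb X$ whenever $\|y\|\le1$. Put

$$Q_t(y)=\sigma_t^2(x^\circ+Zy),\qquad\ell_t(y)=-\sqrt\beta\,\zeta_t^\top(x^\circ+Zy).$$

Then $Q_{t+1}=\lambda(Q_t+\ell_t^2)$. The matrix $[x^\circ,Z]$ is invertible, so choosing a return is the same as choosing an affine function $\ell_t$. We identify $Q_t$ with the matrix $[x^\circ,Z]^\top\Gamma_t[x^\circ,Z]$, and $\|Q_t\|$ is its largest eigenvalue. Dropping the time index, write

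$$Q(y)=v+(y-c)^\top H(y-c),\qquad v>0,\quad H\succ0 .$$

If $\|c\|\le1$, then $v$ is the minimum variance over $\mathbb X$.

*Two kinds of days.* Choose a positive $p'$ with $p<p'<\min\{1,\bar p(k)\}$. Put $\bar a=\theta/p'$ and $B=(n-1)\bar a$. Since $e^B(e^{\bar a}-1)=\Psi(p')>\beta k^2$, there is $a\in(0,\bar a)$ with

$$u:=e^B(e^a-1)>\beta k^2 .$$

On a *quiet day* $\ell=0$. This multiplies $v$ and $H$ by $\lambda$ and leaves $c$ unchanged.

On an *attack day*, let $\tilde y$ be the coordinates of the strategy's portfolio. Let $h$ be the smallest eigenvalue of $H$, and $w$ a corresponding unit eigenvector with $w^\top(\tilde y-c)\ge0$. Take

$$\ell(y)=\sqrt{uv}+\sqrt{(e^B-1)h}\;w^\top(y-c).\tag{15}$$

Then $\ell(\tilde y)\ge\sqrt{uv}$. Completing the square along $w$ shows that the update has three effects:

- $v$ becomes $\lambda(v+uve^{-B})=\lambda e^av$;
- the eigenvalue $h$ is multiplied by $e^B$, and then all of $H$ by $\lambda$;
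- $c$ moves by $e^{-B}\sqrt{(e^B-1)uv/h}\le\sqrt{uv/h}$.

*The path.* Let $K=\max\{2\lambda^{-n},e^B\}$ and $K'=\max\{\|Q_1\|,1+4K\}$. Choose $\eta\in(0,1]$, and then a positive integer $W$, so that

$$\sqrt{\eta\lambda^{-n}}\left(1+\frac{\sqrt{uK}}{1-e^{-(\bar a-a)/2}}\right)\le1,\qquad\lambda^W(K'+1)\le\eta .\tag{16}$$

These constants do not depend on the integer $L$ below. Repeat the following cycle of $\Lambda=W+n+L$ days.

Step 1: One day with $\ell\equiv1$, followed by $W$ quiet days.

Step 2: $n-1$ days on which $\ell$ runs through the coordinate functions of $y$.

Step 3: $L$ days. The $i$th is an attack day if $\lfloor p'i\rfloor>\lfloor p'(i-1)\rfloor$, and is quiet otherwise.

*Estimates within a cycle.* Suppose $\|Q\|\le K'$ at the start. After Step 1 we have $\|Q\|\le\eta$. After Step 2 we have $Q(0)\le\eta$ and $\lambda^nI\preceq H\preceq2I$. Hence $v\le\eta$ and $\|c\|^2\le\eta\lambda^{-n}$ at that time.

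During Step 3 the condition number of $H$ stays at most $K$. Indeed, apart from a common factor, each attack multiplies only the smallest eigenvalue, and by $e^B\le K$.

After $i$ days of Step 3 there have been $j=\lfloor p'i\rfloor$ attacks. The geometric mean of the eigenvalues of $H$ has been multiplied by $\lambda^ie^{j\bar a}\le1$, and $v$ by $\lambda^ie^{ja}$. Therefore

$$H\preceq2KI,\qquad v\le\eta,\qquad v/h\le\eta K\lambda^{-n}e^{-j(\bar a-a)} .$$

Summing the moves of $c$ and using (16) gives $\|c\|\le1$ throughout Step 3. The quadratic form of the matrix $Q$ is $vy_0^2+(y-y_0c)^\top H(y-y_0c)$, so $\|Q\|\le1+4K\le K'$ throughout that step. The same estimates thus hold in every cycle.

*Conclusion.* We have $\|Q_t\|\le K'+1$ for all $t$, and $\ell_t^2\le Q_{t+1}/\lambda$. So the path is bounded. Every cycle contains the constant function and all coordinate functions, so $Q_t\succeq\lambda^{2\Lambda}I$ after the first cycle.

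On an attack day the loss of the strategy exceeds $R_t$ by at least $(\sqrt{u/\beta}-k)\sqrt v$, which is bounded away from zero. All but finitely many attack days are therefore exceedances. Their frequency is $\lfloor p'L\rfloor/(W+n+L)$, which is at least $p$ for large $L$. ∎

### A.3 Proof of Theorem 3

By Theorem 2, Model I passes if and only if $\bar p(k)\le\epsilon$. This is equivalent to $\beta k^2\ge\Psi(\epsilon)$, that is, to $k\ge k^*$. If $k<k^*$, Theorem 2(2) with some $p>\epsilon$ gives the statement on other strategies.

Bernoulli's inequality gives $\Psi(\epsilon)\ge(1+\beta)^{1/\epsilon}-1\ge\beta/\epsilon$, so $k^*>k_0$. A change of variables in (3) gives

$$k(\delta)=\max\Big\{\rho+k_0\omega\ \Big|\ \rho\ge0,\ \omega\ge1,\ S\rho^2+\tfrac{S-1}2(\omega^2-1)^2\le\delta^2\Big\}.$$

The constraint function increases in both variables. The least $\delta^2$ with $k(\delta)\ge k^*$ is therefore its minimum subject to $\rho+k_0\omega=k^*$. This gives (9). ∎

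### A.4 Proof of Corollary 1

Theorem 2(1) holds on each sample path with $\tau_T=\theta^{-1}[\log(\|\Gamma_{T+1}\|\,\|\Gamma_1^{-1}\|)]^+$. Hence

$$N_T/T\le\min\{1,\ \bar p(k)(1+\tau_T/T)\}.$$

By stationarity, $\tau_T/T\to0$ in probability, and the expectation of $N_T/T$ is the exceedance probability. Bounded convergence gives the inequality.

For sharpness, take the path of Theorem 2(2) against Model I itself, and set $\zeta_t=0$ for $t\le0$. Its shifts lie in a compact product of balls. The uniform distributions on its first $T$ shifts have a weak limit point, which is stationary.

On this space the series defining $\Gamma_0$ is continuous. Its value at the $t$th shift is $\Gamma_t-\lambda^{t-1}\Gamma_1$. The minimum variance portfolio depends continuously on a positive definite covariance matrix, and $z_t=\sqrt{u/\beta}>k$ on attack days.

So there are $\gamma>0$ and $k'>k$ with two properties. All but finitely many shifts lie in the closed set $\{\Gamma_0\succeq\gamma I\}$. All but finitely many shifts to attack days lie in the closed set $\{\Gamma_0\succeq\gamma I,\ z_0\ge k'\}$. By the portmanteau theorem, the limit gives these sets probability one and at least $p$, respectively. ∎

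### A.5 Proof of Theorem 4

*Upper bound.* Let $g_t=\log(1+\beta\zeta_t^\top\Gamma_t^{-1}\zeta_t)$. On an exceedance, Cauchy–Schwarz gives $g_t>\log(1+\beta k^2)$. The first inequality of (13) uses only (4), so $\limsup_TN_T/T\le\tilde p(k)$ on bounded paths.

*Lower bound.* Let $m_i$ be the estimated mean loss of asset $i$, and $s_i^2$ its estimated variance. If the asset loses $m_i+h$, these become

$$m_i+\beta h\qquad\text{and}\qquad\lambda(s_i^2+\beta h^2).$$

Each single asset is a feasible portfolio, so $R_t\le m_i+ks_i$ for every $i$.

Choose a positive $p'$ with $p<p'<\min\{1,\tilde p(k)\}$. Then choose $k'>k$ so that $g=\log(1+\beta k'^2)$ satisfies $p'g<n\theta$. For an integer $L$ put $P=\lfloor p'L\rfloor$ and

$$\eta^2=\frac{2\cdot4^n}{\beta}\max\big\{\lambda^{nL-P-1},\ \lambda^{nL-1}e^{Pg}\big\}.$$

This decreases exponentially in $L$. Fix $L$ with $P/L\ge p$, $\eta\le1$, and $k'(L+1)\eta<1/2$.

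Define the levels $c_j=-2^{-j}$. The path runs in stages $j=1,2,\ldots$ of $L$ days each. In stage $j$ the asset $i\equiv j\pmod n$ is *active*, and all other assets have $h=0$. The active asset has:

- $h=0$ on the first $L-P-1$ days;
- $h=k's_i$ on the next $P$ days, the attack days;
- on the last day, the value of $h$ that moves $m_i$ to $c_{j+n}$.

Before stage 1, use one day to set the mean losses to $c_1,\ldots,c_n$, and then wait with $h=0$ for all assets. At the start of stage $j$, the active asset thus has mean loss $c_j$ and the others have $c_{j+1},\ldots,c_{j+n-1}$.

We claim that, on the attack days and the last day of stage $j$, the active asset satisfies

$$s_i\le2^{-j}\eta .\tag{17}$$

For $j\le n$ this holds if the initial wait is long enough. Suppose it holds for stage $j$. On the days in question $m_i\ge c_j$, and

$$m_i+ks_i\le c_j+k'(L+1)2^{-j}\eta<c_{j+1}.\tag{18}$$

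On the last day, therefore, $0<h<2^{-j}/\beta$. After it, $s_i^2\le2\cdot4^{-j}/\beta$.

The asset then has $h=0$ for $nL-P-1$ days. After these and $l\le P$ further attack days, its variance is at most

$$\frac{2\cdot4^{-j}}{\beta}\,\lambda^{nL-P-1}(\lambda e^g)^l\le4^{-(j+n)}\eta^2 .$$

This is (17) for stage $j+n$, and the claim follows by induction. The same estimates show that the path is bounded.

On an attack day the active asset loses $m_i+k's_i>R_t$. By (18), every other asset loses at least $c_{j+1}>R_t$. Attack days have frequency $P/L\ge p$. Finally, (11) is the condition $\tilde p(k)\le\epsilon$. ∎

### A.6 Proof of Theorem 5

We absorb the mean into one extra coordinate. For $y=(x,\eta)\in\mathbb R^{n+1}$ define $M_t\succ0$ by

$$\|y\|_{M_t}^2=\sigma_t^2(x)+(\eta-\mu_t^\top x)^2,$$

and let $\tilde\xi_t=(-\xi_t,1)$. Since $\beta=1-\lambda$, direct substitution gives

$$M_{t+1}=\lambda\Big(M_t+\frac\beta\lambda\tilde\xi_t\tilde\xi_t^\top\Big),\qquad\tilde\xi_t^\top M_t^{-1}\tilde\xi_t=1+\zeta_t^\top\Gamma_t^{-1}\zeta_t .$$

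With $g_t$ as in Appendix A.5, it follows that $1+(\beta/\lambda)\tilde\xi_t^\top M_t^{-1}\tilde\xi_t=e^{g_t}/\lambda$. Proposition 1 therefore applies to $M_t$ and any $y_t\ne0$, with

$$b_t=\beta e^{-g_t}r_t^2,\qquad r_t=\tilde\xi_t^\top y_t/\|y_t\|_{M_t}.$$

Suppose $y_t=(x,\eta)$, where $x$ is a positive multiple of $x_t$ and $\eta-\mu_t^\top x=\sigma_t(x)/s$ for some $s>0$. Then

$$r_t=\frac{1+sz_t}{\sqrt{1+s^2}} .\tag{19}$$

On a bounded path we also have $\sum_{t\le T}g_t\le n\theta T+O(1)$.

*Part 1.* Let $\bar k=\sqrt{1+k^2}$. By Cauchy–Schwarz,

$$-\mu_t^\top x+k\sigma_t(x)=\min_\eta\big\{-\eta+\bar k\,\|(x,\eta)\|_{M_t}\big\},$$

and the minimum is attained at $\eta-\mu_t^\top x=\sigma_t(x)/k$. Let $y_t=(x_t,\eta_t)$ be the resulting minimizer over $\mathbb X\times\mathbb R$. Then $\|y_t\|_{M_t}=\bar k\sigma_t(x_t)/k$. By (19) with $s=k$, an exceedance implies $r_t>\bar k$.

The optimality condition for $y_t$ is

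$$R_t\le-\eta+\bar k\,\frac{y^\top M_ty_t}{\|y_t\|_{M_t}}\qquad\text{for all }y=(x,\eta)\in\mathbb X\times\mathbb R .$$

Take $y=y_{t+1}$ and apply (6). Using $\sqrt{1-b_t}\le1-b_t/2$ and $1-\sqrt\lambda\le\theta/2$, we get

$$R_t-R_{t+1}\le\frac{\bar k^2}{k}\sigma_{t+1}(x_{t+1})\Big(\sqrt{\frac{1-b_t}\lambda}-1\Big)\le\frac{\bar k^2}{2k\sqrt\lambda}\,\sigma_{t+1}(x_{t+1})\,(\theta-b_t).$$

By assumption, $R_t/\sigma_t(x_t)$ lies in $[k-s_+,k-s_-]\subset(0,\infty)$ for all $t$. Dividing by $R_{t+1}$ and using $\log u\le u-1$ gives

$$\log\frac{R_t}{R_{t+1}}\le\frac{\bar k^2}{2k\sqrt\lambda}\Big(\frac\theta{k-s_+}-\frac{b_t}{k-s_-}\Big).$$

Since $R_t$ is bounded above, summation yields $\sum_{t\le T}b_t\le\chi\theta T+O(1)$.

On exceedances $\beta\bar k^2<b_te^{g_t}$. Take geometric means over these days, and bound the geometric mean of the $b_t$ by their arithmetic mean:

$$\beta\bar k^2\le\frac{\chi\theta T+O(1)}{N_T}\exp\frac{n\theta T+O(1)}{N_T}.$$

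Passing to the limit along horizons with $N_T/T\to f$ gives the first inequality of (12). The second follows from $fe^{-n\theta/f}\ge f-n\theta$.

*Part 2.* Consider a day on which (10) has a solution $x_t$, and let $s$ be its estimated Sharpe ratio. A ray of $\mathbb K$ with ratio $s'$ contains feasible points exactly when $s'>\rho$. No ray has $s'>k$, since the problem would be unbounded. For $s'\in(\rho,k]$, the least objective value on the ray is $d(k-s')/(s'-\rho)$, which is strictly decreasing in $s'$. Hence $s$ is the largest Sharpe ratio in $\mathbb K$, and $\rho<s\le k$.

We use the regression form of the tangency portfolio (Britten-Jones, 1999). On every day, let $y_t$ minimize $\|y\|_{M_t}^2$ over $\mathbb K\times\{1\}$, and call the minimum $v_t\in(0,1]$.

On a ray with ratio $s'>0$, the minimum is $1/(1+s'^2)$, attained where $1-\mu_t^\top x=\sigma_t(x)/s'$. On the other rays it is one. So on days when (10) is solvable, (19) holds with the above $s$. The function $(1+sk)/\sqrt{1+s^2}$ increases on $[0,k]$. An exceedance therefore implies

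$$r_t>r:=\frac{1+k\rho}{\sqrt{1+\rho^2}} .$$

Put $a_t=-\log(1-b_t)$, so that $\beta r_t^2=e^{g_t}(1-e^{-a_t})$. Proposition 1 gives $v_{t+1}\ge e^{a_t-\theta}v_t$. Since $v_t\le1$, both inequalities of (13) hold with a $\tau$ independent of $T$. Applying (14) to the exceedances gives $\beta r^2\le\Psi(N_T/(T+\tau))$ whenever $N_T\ge1$, and so $f\le\bar p(r)$. ∎
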